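# Irrational Ownerships in Types for Programs with Pointer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ownership refinement type system of Tanaka, Sakayori and Kobayashi, the ownership of a pointer is an arbitrary rational-valued function of an array index and of the integer variables in scope. We ask whether the rationals are enough. They are not: a short program without recursion can be typed with real ownerships, but only by using the golden ratio. We then determine which numbers are needed. A subfield of the reals types every program that the reals type if and only if it contains all arithmetical reals. For programs without nested pointers that are typable with quantifier-free refinement predicates, the corresponding field is that of the computable reals. These lower bounds persist under any change of the alias annotations that leaves them correct. Finally, typability with rational ownerships is $\Sigma^1_1$-complete, whereas typability with real ownerships is semi-decidable given an oracle for arithmetic.

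**Keywords:** Ownership Types, Fractional Permissions, Refinement Types, Computability

## 1 Introduction

Fractional ownerships [1] let a type system divide the right to use a memory cell among several pointers. They are usually rational numbers. In systems such as ConSORT [12] this choice is harmless: a typing involves finitely many ownerships under linear constraints, and such a system has a rational solution whenever it has a real one. To support pointer arithmetic, Tanaka, Sakayori and Kobayashi [10] replaced ownerships by rational-valued *ownership functions*. A typing may then involve infinitely many numbers, and the argument no longer applies. In this paper we ask which numbers their type system needs.

**Review of Ownership Functions.** A pointer $p$ of type $(\lambda i.\tau)\ \mathbf{ref}^r$ holds the share $r(i)\in[0,1]$ of the cell at $p+i$. Writing requires share 1, and reading requires a positive share. Copying a pointer splits its shares, and an annotation `alias(p = q)` lets two equal pointers redistribute theirs. The function $r$ may depend on integer variables, as it must for an array whose length is a parameter. Programs never mention ownerships; finding them is the job of type inference.

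**A Motivating Example.** In Figure 1, `any()` returns an arbitrary integer, and `send(n,p,q)` abbreviates

```
let p' = p in let q' = q in move(n,p',q'); alias(p' = p); alias(q' = q)
```

Thus `send` lends parts of `p` and `q` to `move` and takes back what is returned.

```
move(n, p, q) { alias(p = q); 0 }

let p = alloc 1 in let q = p in
p := 0;               // p: 1         q: 0
send(0, p, q);        // p: 0         q: 1
q := 0;
let n = any() in
if n < 0 then 0 else
send(n, q, p);        // p: θ^n       q: 1 − θ^n
send(n+1, p, q);      // p: θ^(n+2)   q: 1 − θ^(n+2)
send(n+2, p, q);      // p: 0         q: 1
q := 0; 0
```

*Figure 1. A Program That Needs $\theta=(\sqrt5-1)/2$*

Any type of `move` fixes the amount $t(n)$ that its second pointer gains, and its first pointer loses at least as much. Shares lie in $[0,1]$, and each write needs the whole cell. Hence

$$t(0)=1,\qquad 0\le t(n)\le 1,\qquad t(n)=t(n+1)+t(n+2)\qquad(n\ge0).$$

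The characteristic roots of the recurrence are $\theta$ and $-1/\theta$, so its bounded solutions are the multiples of $\theta^n$. Therefore $t(1)=\theta$, and the program has no typing with rational ownerships. The comments show a typing with real ones.

**Results of This Paper.** An extra annotation `alias(p = q)` would repair Figure 1, but we construct programs that no correct annotations repair. We show that each arithmetical real is needed by some program, Chaitin's halting probability included, and that these reals suffice for all real-typable programs. Without nested pointers and with quantifier-free refinement predicates, exactly the computable reals are needed. We also show that the restriction to rationals makes typability much harder. With an oracle for arithmetic, as is usual in relative completeness, one can enumerate the real-typable programs but not the rational-typable ones.

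These results concern the type system of [10], which has monomorphic function types and unrestricted ownership functions. They do not affect its implementation, which uses finitely many ownership values per program (Remark 1).

Section 2 recalls the type system and states the main theorems. Section 3 encodes infinite systems of linear constraints as programs. Section 4 identifies the numbers needed, and Section 5 treats complexity. Section 6 reviews related work, and Section 7 concludes.

## 2 Target Language and Type System

### 2.1 Language

A program of [10] consists of first-order function definitions and a main expression:

$$
\begin{aligned}
e ::={}& n \mid x \mid \mathbf{let}\ x=e_1\ \mathbf{in}\ e_2 \mid \mathbf{ifnp}\ x\ \mathbf{then}\ e_1\ \mathbf{else}\ e_2 \mid \mathbf{let}\ x=f(\tilde y)\ \mathbf{in}\ e\\
\mid{}& \mathbf{let}\ x=y\ \mathtt{op}\ z\ \mathbf{in}\ e \mid \mathbf{let}\ x=\mathbf{alloc}\ n\ \mathbf{in}\ e \mid \mathbf{let}\ x=*y\ \mathbf{in}\ e \mid x:=y;e\\
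\mid{}& \mathbf{let}\ x=y\boxplus z\ \mathbf{in}\ e \mid \mathbf{alias}(x=y\boxplus z);e \mid \mathbf{alias}(x=*y);e \mid \mathbf{assert}(\varphi);e .
\end{aligned}
$$

Here **ifnp** tests $x\le0$, and $\boxplus$ adds an offset to a pointer. The integer operators are computable and include $+$ and $-$. A fresh integer cell holds an arbitrary integer. An alias annotation *fails*, stopping the run, if its equation is false.

A program is *flat* if all its cells hold integers. A *variant* of a flat program is obtained by inserting and deleting annotations $\mathbf{alias}(x=y\boxplus z)$, in such a way that no annotation fails in any run. Here $x,y$ are distinct variables and $z$ is any integer term. The other form of annotation requires nested pointers.

### 2.2 Typing Rules

Types are given by $\tau::=\{\nu:\mathbf{int}\mid\varphi\}\mid(\lambda i.\tau)\ \mathbf{ref}^r$. The *refinement predicate* $\varphi$ is a formula of first-order arithmetic. The *ownership function* $r$ is any $[0,1]$-valued function of the index and the integer variables in scope. Each function has one type, which lists the types of its parameters before and after a call and the type of its result.

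The *context* at a program point is the conjunction of the predicates of the integer variables. Side conditions are required for the valuations that satisfy the context. This is how the examples and the inference procedure of [10] read the rules.

Below we summarize the rules for flat programs, writing $(\psi,r)$ for $(\lambda i.\{\nu:\mathbf{int}\mid\psi(i)\})\ \mathbf{ref}^r$. We call $\psi$ the *content predicate*.

| Rule | Effect on types |
|---|---|
| T-MkArray | The new pointer gets $(\top,r)$, where $r$ is the indicator function of $[0,n-1]$. |
| T-AddPtr, $x=y\boxplus z$ | The type $(\psi,r)$ of $y$ splits into $(\psi_y,r_y)$ and $(\psi_x,r_x)$, where $\psi(i)\Leftrightarrow\psi_y(i)\wedge\psi_x(i-z)$ and $r(i)=r_y(i)+r_x(i-z)$. |
| T-AliasAddPtr | The types of $x,y$ may change in any way that preserves $\psi_y(i)\wedge\psi_x(i-z)$ and $r_y(i)+r_x(i-z)$. |
| T-Deref, $x=*y$ | Requires $r_y(0)>0$. Writing $\psi_y(0)$ as $\varphi_1\wedge\varphi_2$, $x$ gets the predicate $\varphi_1$, and $\psi_y(0)$ becomes $\varphi_2\wedge\nu=x$. |
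| T-Assign, $x:=y$ | Requires $r_x(0)=1$. Writing the predicate of $y$ as $\varphi_1\wedge\varphi_2$, $y$ keeps $\varphi_1$, and $\psi_x(0)$ becomes $\varphi_2\wedge\nu=y$. |
| T-Call | The arguments pass from the instantiated input types to the instantiated output types. Other variables keep their types. |
| T-Sub | Predicates may be replaced by consequences under the context, ownerships may decrease, and variables may be dropped. |

Constants, operators and conditionals add the usual facts to the context, and using a variable as an expression splits its type. For nested pointers, the rules add and compare types of the same shape, level by level.

All types must be *well formed*: wherever $r(i)=0$, the ownership functions nested in the content type vanish, and its refinement predicate holds of every integer.

### 2.3 Main Theorems

For a subfield $K\subseteq\mathbb R$, a *$K$-typing* is a typing derivation whose ownership functions take values in $K$. The system of [10] is the case $K=\mathbb Q$. A set is *arithmetical* if a first-order formula of arithmetic defines it. A real $\alpha$ is *computable* (respectively *arithmetical*) if $\{q\in\mathbb Q\mid q<\alpha\}$ is decidable (respectively arithmetical).

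**Theorem 1 (Necessary Numbers).** *Let $K$ be a subfield of $\mathbb R$.*

*(a) Every $\mathbb R$-typable program is $K$-typable if and only if $K$ contains all arithmetical reals.*

*(b) Every flat program that has an $\mathbb R$-typing with quantifier-free refinement predicates is $K$-typable if and only if $K$ contains all computable reals.*

**Theorem 2 (Complexity).** *The set of $\mathbb R$-typable programs is recursively enumerable (r.e.) relative to the set of true sentences of arithmetic. The set of $\mathbb Q$-typable programs is $\Sigma^1_1$-complete under many-one reductions. Hardness holds already for flat, recursion-free, $\mathbb R$-typable programs.*

## 3 Encoding Constraints as Programs

### 3.1 Schemes

A *scheme* is a finite set of clauses on an unknown function $X:\mathbb Z^m\to[0,1]$. A clause has the form $\forall\tilde k.\ \gamma(\tilde k)\Rightarrow C$, where the *guard* $\gamma$ is a conjunction of linear inequalities over the integers. The body $C$ is one of the following:

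- a *linear constraint* $c_0+\sum_l c_l\,X(u_l(\tilde k))\ge0$, or the same with $>$;
- a *zero implication* $X(u(\tilde k))=0\to X(u'(\tilde k))=0$.

The $c_l$ are integers, and $u_l,u,u'$ are integer affine maps. A scheme is *linear* if it has no zero implications. A solution is *definable* if the set of points where it vanishes is arithmetical. We freely use equations and several unknown functions, which can be merged into one by tagging and padding their arguments.

**Theorem 3 (Realization).** *From a scheme $\Sigma$ one can compute a flat program $P_\Sigma$ without recursion or assertions, all of whose runs terminate normally, such that for every subfield $K\subseteq\mathbb R$:*

*(a) If some variant of $P_\Sigma$ is $K$-typable, then $\Sigma$ has a solution with values in $K$.*

*(b) If $\Sigma$ has a definable solution with values in $K$, then $P_\Sigma$ is $K$-typable. If $\Sigma$ is linear, the solution need not be definable, and quantifier-free linear predicates suffice.*

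We give the construction here and complete the proof in Appendix A.

### 3.2 Walks

A *walk* is a word made of steps $+u$ and $-u$, where $u$ is an affine map from $\tilde k$ to $\mathbb Z^{m+1}$, and tests $[=0]$, $[=1]$ and $[>0]$. The test $[>0]$ may occur only as the last letter. Given $t:\mathbb Z^{m+1}\to\mathbb R$ and $\tilde k$, the step $\pm u$ adds $\pm t(u(\tilde k))$ to a running sum that starts at 0. The walk is *valid* at $\tilde k$ if the sum stays in $[0,1]$ and passes every test.

Let $M$ be one plus the sum of the absolute values of all coefficients $c_l$ of $\Sigma$, constant terms included. Put $\mathit{unit}=(0,\tilde0)$, $\mathit{val}(\tilde n)=(1,\tilde n)$ and $\mathit{co}(\tilde n)=(2,\tilde n)$. We form a list of guarded walks $(\gamma_j,W_j)$.

1. With guard $\top$, take the three walks
$$(+\mathit{unit})^M\,[=1],\qquad +\mathit{unit}\ -\mathit{val}(\tilde k),\qquad +\mathit{val}(\tilde k)\ +\mathit{co}(\tilde k)\ [=1].$$
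2. For a linear constraint, take its guard and the walk with $|c_0|$ steps $\mathit{unit}$ and $|c_l|$ steps $\mathit{val}(u_l)$, signed as the coefficients are. All positive steps come first. Append $[>0]$ if the constraint is strict.
3. For a zero implication, take its guard and the walk $+\mathit{val}(u')\,[=0]$. We call this walk *conditional*, with *trigger* $g_j=\mathit{co}(u)$.

Call $t$ *good* if each $W_j$ is valid at every $\tilde k$ that satisfies $\gamma_j$ and, when $W_j$ is conditional, also satisfies $t(g_j(\tilde k))=1$.

**Lemma 4.** *The function $t$ is good if and only if $t(\mathit{unit})=1/M$, $t\circ\mathit{co}=1-t\circ\mathit{val}$, and $X=M\cdot(t\circ\mathit{val})$ solves $\Sigma$.*

*Proof.* The walks in item 1 express the two equations and $0\le X\le1$. Given these, the positive steps of a walk in item 2 add up to at most 1. The sum then decreases to $1/M$ times the left side of the constraint, so the walk is valid exactly when the constraint holds. In item 3, $t(g_j)=1$ means $X(u)=0$, and validity means $X(u')=0$. ∎

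### 3.3 The Program

Figure 2 lists the functions of $P_\Sigma$. Every integer argument, offset and constant is first computed into a fresh variable. The function `cond_j` exists only when $W_j$ is conditional.

```
any()            { let c = alloc 1 in let n = *c in n }
move(ñ,b,p,q)    { ifnp b then 0 else (alias(p = q ⊞ 0); 0) }
walk_j(k̃,b,p,q)  { p := 0; ⟦W_j⟧; 0 }
apart_j(k̃)       { let p = alloc 1 in let q = alloc 1 in walk_j(k̃,0,p,q); 0 }
same_j(k̃,b)      { let p = alloc 1 in let q = p ⊞ 0 in walk_j(k̃,b,p,q); 0 }
cond_j(k̃,b)      { let v = any() in let p = alloc 1 in let q = p ⊞ 0 in
                   p := v; send(g_j,p,q); send(g_j,q,p);
                   let w = *p in
                   ifnp w − v then 0 else (same_j(k̃,b); 0) }

send(u,p,q) ≡ let ñ = u(k̃) in let b' = b + 0 in let z = 0 in
              let p' = p ⊞ z in let q' = q ⊞ z in
              move(ñ,b',p',q'); alias(p' = p ⊞ z); alias(q' = q ⊞ z)

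⟦+u⟧ ≡ send(u,p,q)    ⟦[=0]⟧ ≡ p := 0    ⟦[>0]⟧ ≡ let _ = *q
⟦−u⟧ ≡ send(u,q,p)    ⟦[=1]⟧ ≡ q := 0
```

*Figure 2. The Functions of $P_\Sigma$*

The main expression uses `any()` to choose $j$, $\tilde k$ and one of two actions. The first action calls `apart_j(k̃)`. The second tests $\gamma_j(\tilde k)$ and, if it holds, calls `cond_j(k̃,1)` for a conditional walk and `same_j(k̃,1)` otherwise.

All accesses are in bounds, and `move` receives a positive `b` only with equal pointers. Hence every run terminates normally.

Roughly speaking, the share of `q` in `walk_j` is the running sum of the walk. The call in `apart_j` makes any annotation relating `p` and `q` in `walk_j` incorrect. In `cond_j`, the last branch is never executed. To prove this, however, the caller must remember the content of the cell, and so must keep a positive share while `move` runs. That is impossible exactly when $t(g_j(\tilde k))=1$.

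## 4 Which Numbers Are Needed

### 4.1 Necessity

In this subsection clause variables range over $\mathbb N$, as guards can require. Solutions are taken to be 0 at points that we do not mention.

For unknowns $E(\tilde n,k)$ and $S(\tilde n)$, let $\mathrm{All}(E,S)$ consist of the following clauses, where $H$ is a fresh unknown:

$$2H(\tilde n,k)\le E(\tilde n,k)+H(\tilde n,k+1),\qquad H(\tilde n,0)=0\to S(\tilde n)=0 .$$

**Lemma 5.** *In every solution of $\mathrm{All}(E,S)$, if $E(\tilde n,k)=0$ for all $k$, then $S(\tilde n)=0$. Conversely, any $\{0,1\}$-valued $E,S$ with this property extend to a rational solution, which is definable if $E$ and $S$ are arithmetical.*

*Proof.* If $E(\tilde n,\cdot)=0$, then $H(\tilde n,0)\le2^{-k}H(\tilde n,k)\le2^{-k}$ for all $k$. Thus $H(\tilde n,0)=0$, and so $S(\tilde n)=0$. For the converse, put $H(\tilde n,k)=2^{k-l-1}$ for the least $l\ge k$ with $E(\tilde n,l)=1$, and put $H(\tilde n,k)=0$ if there is no such $l$. ∎

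A *switch* for $A\subseteq\mathbb N^d$ is a scheme with a distinguished unknown $S_A$ and two properties:

- in every real solution, $S_A$ vanishes on $A$;
- in some definable rational solution, $S_A$ equals 1 on $\mathbb N^d\setminus A$.

**Lemma 6.** *Every r.e. set has a linear switch, computable from an index of the set. Every arithmetical set has a switch.*

*Proof.* For an r.e. set $A$, take a deterministic counter machine [8] that halts from the counter values $(\tilde n,\tilde0)$ exactly when $\tilde n\in A$. Introduce an unknown $R_\ell(\tilde c)$ for each label $\ell$. Require $R_\ell(\tilde c)=R_{\ell'}(\tilde c')$ for every transition $(\ell,\tilde c)\to(\ell',\tilde c')$, together with $R_{\mathrm{halt}}=0$ and $S_A(\tilde n)=R_{\mathrm{start}}(\tilde n,\tilde0)$. Increments, decrements and zero tests are affine maps with linear guards, so this is a linear scheme. It forces $S_A=0$ on $A$. Assigning 0 to the configurations from which the machine halts, and 1 to the others, gives the required solution.

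It remains to handle quantifiers. Suppose $B$ has a switch. For $A=\{\tilde n\mid\exists k.(\tilde n,k)\in B\}$, add the clause $S_A(\tilde n)\le S_B(\tilde n,k)$. For $A=\{\tilde n\mid\forall k.(\tilde n,k)\in B\}$, add $\mathrm{All}(S_B,S_A)$ and use Lemma 5. In both cases $S_A$ is forced to vanish on $A$ and may be taken to be 1 elsewhere. ∎

**Proposition 7.** *For every arithmetical real $\alpha$ there is a flat, recursion-free, $\mathbb Q(\alpha)$-typable program, no variant of which is $K$-typable unless $\alpha\in K$. If $\alpha$ is computable, the program can be chosen so that quantifier-free linear predicates suffice.*

*Proof.* We may assume that $\alpha$ is irrational and lies in $(0,1)$. For $k\ge1$, the clauses

$$F(0,k)=0,\qquad F(k,k)=1,\qquad F(j+1,k)=F(j,k)+F(1,k)\quad(j<k)$$

force $F(j,k)=j/k$ for $j\le k$. Among these pairs, let $L$ contain those with $j/k<\alpha$, and let $U$ contain those with $j/k>\alpha$. Add switches for $L$ and $U$ on disjoint unknowns, a constant unknown $Y$, and the clauses

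$$F(j,k)-S_L(j,k)\ \le\ Y\ \le\ F(j,k)+S_U(j,k)\qquad(k\ge1,\ j\le k).$$

Every real solution has $Y=\alpha$. The distinguished solutions of the switches, together with $Y=\alpha$, give a definable solution in $\mathbb Q(\alpha)$. If $\alpha$ is computable, then $L$ and $U$ are decidable, so the scheme can be taken linear. Now apply Theorem 3. ∎

### 4.2 Sufficiency

The next lemma adapts the coordinate-by-coordinate argument of Le Roux and Ziegler [6, Theorem 5.2] to infinitely many coordinates and to positivity requirements.

**Lemma 8.** *Let $B\subseteq[0,1]^{\mathbb N}$ be the solution set of a family of non-strict linear inequalities with integer coefficients, each in finitely many unknowns. Suppose the family is r.e. relative to an oracle $O$. Let $Z$ be the set of coordinates that vanish throughout $B$.*

*(a) The conditions "$B\neq\emptyset$" and "$n\in Z$" are arithmetical in $O$, uniformly in the family.*

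*(b) If $B\ne\emptyset$, then $B$ has a point that is positive outside $Z$ and each of whose coordinates is an $O$-computable real.*

*Proof.* By compactness, such a family is unsolvable exactly when a finite subfamily is. Solvability of a finite family is decidable, so unsolvability is r.e. in $O$. This gives (a), since $n\in Z$ means that adding $x_n\ge1/k$ makes the family unsolvable for every $k\ge1$.

For (b), call a point *full* if it is positive outside $Z$. For each $n$ choose $y^{(n)}\in B$, positive at $n$ if $n\notin Z$. Then $\sum_n2^{-n-1}y^{(n)}$ is a full point of $B$.

We construct sets $B=B_0\supseteq B_1\supseteq\cdots$. Each is cut out of $B$ by finitely many rational equations and contains a full point. The full points of $B_n$ form a convex set. They are dense in $B_n$, because a proper convex combination of any point with a full point is full. There are two cases.

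- If $x_n$ is not constant on the full points of $B_n$, it takes a rational value $a_n$ at one of them. Put $B_{n+1}=B_n\cap\{x_n=a_n\}$.
- Otherwise $x_n$ has a constant value $a_n$ on all of $B_n$, and we put $B_{n+1}=B_n$. A rational $q$ exceeds $a_n$ exactly when $B_n\cap\{x_n\ge q\}$ is empty, and symmetrically for $q<a_n$. Both conditions are r.e. in $O$, so $a_n$ is $O$-computable.

Every initial segment of $(a_n)_n$ agrees with a full point of $B$. Hence $(a_n)_n$ satisfies every inequality and is full. ∎

A *skeleton* is a derivation tree with its refinement predicates, in which each occurrence of an ownership function is replaced by a function symbol of its own. Skeletons are finite objects and can be enumerated. An *unknown* of a skeleton is a symbol applied to integer arguments. Its *depth* is the number of **ref** constructors in the pointer type that the symbol annotates.

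By inspection of the rules, an assignment of numbers in $[0,1]$ to the unknowns completes the skeleton to a typing exactly when conditions of four kinds hold.

- **(S1)** Finitely many sentences of arithmetic, which do not involve the unknowns, are true.
- **(S2)** Certain non-strict linear constraints hold. They are the instances of finitely many patterns, under guards built from refinement predicates and linear conditions on indices. Each constraint involves a single depth, since only types of the same shape are added or compared.
- **(S3)** Certain unknowns are positive. These come from T-Deref, and from well-formedness wherever a content predicate is not trivially true.
- **(S4)** If an unknown is zero, then so are the unknowns nested under it in the same type, at valuations satisfying the context. Those unknowns have smaller depth.

The families in (S2)–(S4) are arithmetical, uniformly in the skeleton. If the predicates are quantifier-free, the family (S2) is r.e. For a flat program, (S4) is empty.

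**Proposition 9.** *From a skeleton one can compute a sentence of arithmetic that is true exactly when the skeleton can be completed to an $\mathbb R$-typing. In that case it can be completed with arithmetical reals. If the program is flat and the predicates are quantifier-free, it can be completed with computable reals.*

*Proof.* We define sets $B_d$ and $Z_d$ from the largest depth down to 1. Let $B_d$ be the set of assignments to the unknowns of depth $d$ that satisfy (S2) and vanish at every unknown that (S4) places under a member of some $Z_{d'}$ with $d'>d$. Let $Z_d$ be the set of unknowns that vanish throughout $B_d$.

By Lemma 8(a) and downward induction, the family defining $B_d$ and the set $Z_d$ are uniformly arithmetical. We can therefore compute a sentence that says:

$(*)$ (S1) holds, every $B_d$ is nonempty, and no unknown listed in (S3) belongs to any $Z_d$.

Suppose the skeleton has a completion. By downward induction and (S4), its part of depth $d$ lies in $B_d$ and hence vanishes on $Z_d$. Thus $(*)$ holds.

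Conversely, assume $(*)$, and choose a point of each $B_d$ by Lemma 8(b). The resulting assignment has arithmetical values and satisfies (S2). It vanishes exactly on $\bigcup_dZ_d$, so it satisfies (S3) and (S4).

In the flat quantifier-free case there is only $B_1$. It is defined by an r.e. family, so Lemma 8 applies with $O=\emptyset$. ∎

Propositions 7 and 9 prove Theorem 1.

**Remark 1.** A typing with finitely many distinct ownership values can be made rational, by the usual argument for finite linear programs. Replace each nonzero value by a variable that is required to lie in $(0,1]$. Then (S2) becomes a finite rational system with a real solution, and so it has a rational solution. Conditions (S3) and (S4) depend only on which values are zero. In particular, nothing is lost by using rationals in the interval templates of [10]. ∎

## 5 Complexity of Typability

Enumerating skeletons and applying Proposition 9 proves the first claim of Theorem 2. The second rests on the example of Section 1: over the rationals, its recurrence makes zero implications expressible by linear constraints.

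**Lemma 10.** *From a scheme $\Sigma$ one can compute a linear scheme $\Sigma'$ that has a rational solution exactly when $\Sigma$ has one. Moreover, $\Sigma'$ has a real solution whenever the linear clauses of $\Sigma$ have one.*

*Proof.* Replace each zero implication $X(u)=0\to X(u')=0$ by the following constraints, under the same guard and with a fresh unknown $G$:

$$G(\tilde k,0)=X(u'),\qquad |G(\tilde k,i)-G(\tilde k,i+1)-G(\tilde k,i+2)|\le X(u)\quad(i\ge0).$$

Consider a rational solution of $\Sigma'$ and a tuple $\tilde k$ that satisfies the guard and has $X(u)=0$. Then $G(\tilde k,\cdot)$ is a bounded solution of the recurrence in Section 1, so $G(\tilde k,1)=\theta\,G(\tilde k,0)$. Both values of $G$ are rational, and hence $X(u')=0$.

Conversely, take a rational solution of $\Sigma$. Where $X(u)=0$, put $G(\tilde k,\cdot)=0$. Where $X(u)>0$, put $G(\tilde k,0)=X(u')$, and for $i\ge1$ let $G(\tilde k,i)$ be a rational in $[0,1]$ within $X(u)/3$ of $\theta^iX(u')$.

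Finally, over the reals, $G(\tilde k,i)=\theta^iX(u')$ always satisfies the new constraints. ∎

We use three classical facts [9, Chapters 3 and 4].

1. For every $\Sigma^1_1$ set $A\subseteq\mathbb N$ there are uniformly decidable trees $T_a\subseteq\mathbb N^{<\mathbb N}$ such that $a\in A$ exactly when $T_a$ has an infinite branch. Some $\Sigma^1_1$ set is not $\Pi^1_1$.
2. The set of true sentences of arithmetic is hyperarithmetical, that is, $\Delta^1_1$.
3. The class $\Pi^1_1$ is closed under the quantifier "there is a hyperarithmetical function" (Kleene; [9, 4D.3]).

*Proof of the remaining claims of Theorem 2.* A program is $\mathbb Q$-typable exactly when there are a skeleton and a function from its unknowns to $\mathbb Q\cap[0,1]$ that satisfy (S1)–(S4). By fact 2, this condition on the skeleton and the function is $\Delta^1_1$. So $\mathbb Q$-typability is $\Sigma^1_1$.

For hardness, let $T$ be a decidable tree. Code finite sequences bijectively by natural numbers, with 0 for the root. Let $D$ be the set of pairs $(n,k)$ such that $k$ is not a child of $n$ in $T$. Let $\Sigma$ consist of a linear switch for $D$ and the following clauses, for $n,k\ge0$:

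$$E(n,k)\le S_D(n,k),\qquad E(n,k)\le S(k),\qquad \mathrm{All}(E,S),\qquad S(0)=1 .$$

In any solution, $S(n)>0$ implies $E(n,k)>0$ for some $k$, by Lemma 5. That $k$ is a child of $n$ and satisfies $S(k)>0$. Starting from the root, we obtain an infinite branch. Conversely, given an infinite branch, let $S$ and $E$ be the indicator functions of its nodes and edges. The switch and Lemma 5 extend them to a rational solution.

The linear clauses of $\Sigma$ are always solvable, with $S=1$ and $E=H=0$. By Lemma 10 and Theorem 3, the program $P_{\Sigma'}$ is therefore always $\mathbb R$-typable. It is $\mathbb Q$-typable exactly when $T$ has an infinite branch. ∎

**Corollary 11.** *Some flat, recursion-free program is $\mathbb Q$-typable but has no $\mathbb Q$-typing whose ownership functions are all hyperarithmetical.*

*Proof.* Otherwise, by fact 3, $\mathbb Q$-typability of flat, recursion-free programs would be $\Pi^1_1$, although it is $\Sigma^1_1$-hard. ∎

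In particular, no syntax whose terms denote computable or first-order definable rational functions captures all programs typable in [10].

## 6 Related Work

The closest work is that of Ling, Dardinier, Arlt and Müller [7, §2.5], who showed that a separation logic verifier can distinguish rational from real permission amounts. Their example is a postcondition with two magic wands, which constrain a permission amount by quadratic inequalities such as $v^2\le1/2$. It verifies with real amounts and fails with rational ones. There the irrational number is described by the specification. Our programs have no specifications, cannot mention ownerships, and use only linear integer arithmetic, and our lower bounds range over all typings and all correct annotations. We are not aware of an earlier characterization of the numbers that a permission system needs, or of a complexity gap between its rational and real versions.

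Fractional permissions are due to Boyland [1]. Inference by finite linear programming appears, for example, in Terauchi's analysis of race freedom [11] and in ConSORT [12]. Fujiwara, Matsushita, Suenaga and Igarashi [4] extended [10] to nested arrays and made the dependence of ownerships on the context explicit. They replace set-theoretic functions by ownership terms with finitely many rational values, which is the situation of Remark 1. Dohrau et al. [3] infer index-dependent permission expressions for array programs.

Other share models include counting permissions [2] and tree shares, for which Le, Hobor and Lin [5] studied the complexity of constraint solving. We keep ordinary addition fixed and vary only the field.

Our computability tools are standard: counter machines [8], the tree normal form of $\Sigma^1_1$ sets [9], and the finite-dimensional theorem of Le Roux and Ziegler [6] that nonempty convex co-r.e. closed sets have computable points.

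## 7 Conclusion

The least subfield of $\mathbb R$ that gives the type system of [10] the full power of real ownerships is the field of arithmetical reals. For flat programs with quantifier-free predicates it is the field of computable reals. The rationals accept fewer programs and make typability $\Sigma^1_1$-complete.

The programs we construct are artificial, and they rely on monomorphic function types. We have not considered extensions with ownership polymorphism or ghost parameters. For nested pointers with quantifier-free predicates, our results show only that the computable reals are necessary and the arithmetical reals are sufficient.

## Appendix A. Proof of the Realization Theorem

### A.1 From Typings to Solutions

Fix a $K$-typing of a variant of $P_\Sigma$. By Lemma 4, part (a) follows if we find a good function $t$ with values in $K$.

A *trace* starts at the main expression and executes integer instructions, conditionals, calls and returns as usual. It ignores the heap and never fails at an annotation. At a read, it may choose any integer that satisfies the pointer's content predicate at index 0. In particular, `any()` may return every integer, because a fresh cell has the predicate $\top$.

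We follow the derivation along a trace and evaluate all types at the current values of the integer variables. The *mass* of a pointer variable with ownership function $r$ is $\sum_{i\in\mathbb Z}r(i)$.

**Lemma 12 (Accounting).** *Along a trace, the current valuation satisfies the context, and every mass is a nonnegative element of $K$. Furthermore:*

1. *Allocation creates a variable of mass 1.*
2. *Pointer addition and an alias annotation preserve the total mass of the two variables involved, and change no other mass.*
3. *Subsumption increases no mass. Reads and writes change none.*
4. *A write needs mass at least 1, and a read needs positive mass.*
5. *At a call, the arguments enter and leave with the masses of the callee's parameters, as given by its type. Other masses are unchanged.*

*Proof.* We use induction on the length of the trace. Constants, operators and conditionals add true facts to the context. Splitting and subsumption produce consequences of the context. A read gives its result a conjunct of a predicate that the chosen value satisfies. At a call, the caller's context includes the instantiated input predicates, which form the callee's context. At a return, the callee's final context and result satisfy the output predicates.

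Thus the context always holds, and all side conditions apply. Items 1–5 follow from the table in Section 2.2, since shifting the index does not change a sum over $\mathbb Z$. Every ownership function along the trace either comes from an allocation or is bounded by a finite sum of shifts of earlier ones. So it has finite support, and its mass lies in $K$. ∎

Suppose some trace calls `move` with integer arguments $(\tilde n,1)$. Let $a,c$ be the masses of its two pointers in the input type, and let $a',c'$ be those in the output type. They depend only on $\tilde n$. The body contains no allocation or read, so the trace continues through it, and $a'+c'\le a+c$. Define

$$t(\tilde n)=c'-c\in K,$$

and put $t(\tilde n)=0$ if no trace makes such a call. The call changes the mass of its second pointer by $t(\tilde n)$, and that of its first pointer by at most $-t(\tilde n)$.

**Lemma 13.** *If some trace calls `same_j(k̃,1)`, then $W_j$ is valid at $\tilde k$.*

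*Proof.* The pointer variables of `walk_j` form two families: `p` with its copies, and `q` with its copies. The body of `walk_j` has no branches, and an actual run through `apart_j` executes it with the two families in different memory regions. Since no annotation fails, no annotation in `walk_j` relates the two families.

Continue the given trace into `walk_j`. It reaches every letter of the walk, since only the last letter can be a read. Let $m_p,m_q$ be the total masses of the two families. On entry $m_p+m_q\le1$, because `same_j` has no pointer parameter and allocates one cell. At the first write, therefore, $m_p=1$ and $m_q=0$.

By Lemma 12 and the definition of $t$, after a prefix of $W_j$ with running sum $s$ we have

$$0\le m_p\le1-s,\qquad 0\le m_q\le s .$$

Hence $s\in[0,1]$. A write through `p` forces $s=0$, a write through `q` forces $s=1$, and a read through `q` forces $s>0$. ∎

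**Lemma 14.** *Let $W_j$ be conditional. If $\gamma_j(\tilde k)$ holds and $t(g_j(\tilde k))=1$, then some trace calls `same_j(k̃,1)`.*

*Proof.* For $v\in\{0,1\}$, let $T_v$ be a trace that calls `cond_j(k̃,1)`, obtains $v$ there from `any()`, and stops just before the read of `w`. Its integer values are those of an actual run. In that run all pointers of `cond_j` and `move` are equal, and no annotation fails. So every offset that $T_v$ meets in these two functions is 0.

Consider the pointer variables of `cond_j`, with the parameters of `move` standing in for the arguments during a call. Their total mass is at most 1. Say that an integer *fits* if it satisfies the content predicates at index 0 of all these variables. By well-formedness, a variable of mass 0 imposes no condition.

With offset 0, pointer addition and annotations preserve the conjunction of these predicates. Calls and returns also preserve it, and subsumption weakens it. Hence, between the write and the read, an integer that fits continues to fit.

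In $T_1$, the variable `p` holds all the mass at the write, and 1 satisfies its new predicate. So 1 fits after the write, and still fits when the first call of `move` returns. Therefore 1 satisfies both output content predicates of `move` at index 0 and integer arguments $(g_j(\tilde k),1)$. These predicates do not depend on $v$.

In $T_0$, the same call has

$$a+c\ \ge\ a'+c'\ \ge\ c'-c\ =\ 1 .$$

Its arguments thus hold all the mass, and the other variables impose no condition. So 1 fits on return in $T_0$ as well, and it still fits at the read. We may extend $T_0$ by choosing $w=1$. Then $w-v>0$, and the trace calls `same_j(k̃,1)`. ∎

For an unconditional walk $W_j$ and any $\tilde k$ satisfying $\gamma_j$, some trace calls `same_j(k̃,1)` directly from the main expression. Lemmas 13 and 14 therefore show that $t$ is good. This proves Theorem 3(a).

### A.2 From Solutions to Typings

Let $X$ be a solution as in Theorem 3(b). Let $t$ be the good function that Lemma 4 associates with it, extended by 0 at all other points. Its values lie in $K\cap[0,1]$.

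For a conditional walk with trigger $\mathit{co}(u)$, let $N_j(\tilde k)$ be a formula expressing $X(u(\tilde k))>0$. It exists because $X$ is definable. Put $\pi_j=\gamma_j\wedge\neg N_j$ for conditional walks and $\pi_j=\gamma_j$ for the others. Then $W_j$ is valid wherever $\pi_j$ holds.

We say that a pointer has *share* $a$ if its ownership is $a$ at index 0 and 0 elsewhere. Shares at valuations that violate the context are irrelevant, and we set them to 0. Predicates are $\top$ unless stated otherwise. Write $t_b$ for $t$ if $b>0$ and for the zero function otherwise.

We assign the following function types. Each precondition is carried by the input predicate of the parameter $b$.

| Function | Precondition | Input shares of `p`, `q` | Output shares |
|---|---|---|---|
| `move` | $\top$ | $t_b(\tilde n),\ 0$ | $0,\ t_b(\tilde n)$ |
| `walk_j` | $b\le0\vee\pi_j(\tilde k)$ | $1,0$ if $b>0$; $1,1$ otherwise | $0,\ 0$ |
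| `same_j` | $b=1\wedge\pi_j(\tilde k)$ | none | none |
| `cond_j` | $b=1\wedge\gamma_j(\tilde k)$ | none | none |
| `apart_j`, `any` | $\top$ | none | none |

**Case `move`.** If $b\le0$, the input and output types agree. Otherwise T-AliasAddPtr moves the share.

**Case `send(u,p,q)`.** Suppose `p` has share at least $t_b(u)$, and `q` has share at most $1-t_b(u)$. Give `p'` the share $t_b(u)$ and `q'` the share 0, both with predicate $\top$. Before the call, use T-Sub to record the equations defining `ñ` and `b'` in the predicate of `z`, so that they survive the call. After the call, merge each copy into its original. The net effect is to transfer $t_b(u)$ from `p` to `q`. The originals keep their content predicates, provided that their types remain well formed.

**Case `walk_j`.** After a prefix with running sum $s$, give `p` and `q` the shares $1-s$ and $s$ if $b>0$, and the shares 1 and 1 otherwise. If $b>0$, the precondition implies that the walk is valid, so every `send`, write and read has the share it needs. If $b\le0$, nothing is transferred and every access is allowed. After each access, weaken the content predicate to $\top$.

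**Case `cond_j`.** After the write, weaken the content predicate of `p` to

$$(i=0\wedge N_j(\tilde k))\Rightarrow\nu=v .$$

Keep this predicate through both uses of `send`. The share of `p` is always either 1 or $X(u(\tilde k))/M$. It is positive when $N_j$ holds, so the type stays well formed. Afterwards `p` has share 1, and T-Deref gives `w` the predicate $N_j(\tilde k)\Rightarrow\nu=v$. In the branch $w>v$ the context implies $\neg N_j(\tilde k)$, and hence the precondition of `same_j`.

**Remaining cases.** In `same_j` and `apart_j`, the allocations supply the input shares of `walk_j`. In `any`, the fresh cell can be read. In the main expression, the guard tests supply the preconditions. Each body ends by using T-Sub to drop its local variables and surplus shares.

All ownerships used lie in $K$. If $\Sigma$ is linear, no formula $N_j$ occurs, so definability is not used and every predicate is quantifier-free and linear. This proves Theorem 3(b). ∎
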